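# ORDER HAS A PRICE: AN AREA LAW AND THE OPTIMAL ARCHITECTURE OF DEEP SCALAR CLASSIFIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Piece counts and slopes multiply under composition, so bounds built from them ignore the order of a classifier's modules. We ask which modules to buy, and in which order to compose them, when the labels have no structure. For scalar piecewise-linear chains we prove an area law: each parameter stores as many bits as the logarithm of the downstream piece count, up to a ceiling set by the total gain. This determines the margin capacity of every depth-$L$ chain of bounded-size modules within $O(L^{3/2}\log L)$. In particular, compositions of $L$ two-piece maps have VC dimension $(1+o(1))L^2$. We then solve the design problem for every finite catalog of priced, slope-limited modules. On $N$ equally spaced inputs, both the hardest and the typical labeling cost $(2+o(1))\sqrt{\Omega(1-h_2(r))N}$ at noisy-readout risk $r$. Here $\Omega$ is the area of a polygon computed from the price list. For typical labels, every asymptotically optimal architecture has this polygon as its limit shape.

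## 1 INTRODUCTION

Anonymous (2026) prices a classifier by writing it as a composition of scalar modules from a catalog. That paper derives a piece demand and a slope demand, and shows that folds and amplifiers meet both at minimum cost on dyadic targets. Both demands concern products over modules. They are unchanged by permuting the modules, and on $N$ grid points they certify only a logarithmic cost.

We study *the cheapest composition for labels with no structure*. Such labels must be stored in the parameters, and then order matters. A parameter can use many digits only if later modules distinguish those digits. Each module therefore has two uses: it holds information, and it reads information held upstream.

For networks of sufficiently large fixed width, bit extraction gives capacity of order $L^2$, with unmatched constants (Bartlett et al., 1998, 2019; DeVore et al., 2021). Those constructions keep the query and the stored word in separate neurons. They also use separate layers for storage and extraction. A scalar chain has a single register, and to attain the leading constant its modules must store and extract at once. We show that they can.

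**Contributions.** We determine the capacity of a scalar chain, including its leading constant, for every module order and gain budget (Section 2). Choosing an architecture then becomes a planar isoperimetric problem. Its solution gives the asymptotically exact cost for every finite catalog, and the limit shape of all near-optimal architectures (Section 3). We know of no earlier determination of the leading constant of the VC dimension for a fixed-width architecture whose capacity is quadratic in depth.

## 2 Order, Gain, and Capacity

Logarithms have base two. A *module* is a map on $\mathbb R$ of the form
$$q(z)=\gamma_0z+\beta+\sum_{i=1}^{P-1}\gamma_i(z-t_i)_+,\qquad t_1<\dots<t_{P-1}.$$
Its *format* specifies $P$ and the admissible knots. We write $g=\log P$, and $d$ for the number of parameters left after discounting an affine change of output.

| Format | Knots | $d$ |
|---|---|---|
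| affine, $P=1$ | none | $0$ |
| free-knot, $P\ge2$ | arbitrary | $2(P-1)$ |
| uniform-knot, $P\ge3$ | any arithmetic progression | $P+1$ |

Formats are preserved by affine changes of input and output, which we absorb into adjacent modules. Every nonaffine format contains all two-piece maps.

A *schedule* $\sigma$ is a list of $L$ nonaffine formats, ordered from input to output. A *chain* on $\sigma$ is a composition $f=q_L\circ\dots\circ q_1$ of modules with those formats. Its *gain* is $\log\prod_l\mathrm{Lip}(q_l)$. For $\Gamma\in[0,\infty]$, let $\mathcal F(\sigma,\Gamma)$ be the set of chains with gain at most $\Gamma$.

**Gain can be pooled.** Individual caps $\mathrm{Lip}(q_l)\le A_l$ define the same functions as the single budget $\Gamma=\sum_l\log A_l$. To see this for a nonconstant chain, replace $q_l(z)$ by $s_lq_l(z/s_{l-1})$. Take $s_0=s_L=1$ and $s_l=\prod_{j\le l}A_j/\mathrm{Lip}(q_j)$ for $0<l<L$.

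**The diagram of a schedule.** Put $D_l=\sum_{j\le l}d_j$ and $B_l=\sum_{j>l}g_j$. Give each module a rectangle, and stack these rectangles:
$$\mathfrak D(\sigma,\Gamma)=\bigcup_{l}\,[0,\min\{\Gamma,B_l\}]\times[D_{l-1},D_l].$$
The area of this diagram is
$$\mathcal A(\sigma,\Gamma)=\sum_{l=1}^L d_l\,\min\Big\{\Gamma,\ \sum_{j>l}\log P_j\Big\}.\tag{1}$$

Let $\mathrm{Cap}(\sigma,\Gamma)$ be the largest number of points $x_i\in[0,1]$ such that every labeling $y_i\in\{\pm1\}$ has an $f\in\mathcal F(\sigma,\Gamma)$ with $y_if(x_i)\ge1$ for all $i$. For $\Gamma=\infty$, this is the VC dimension.

**Theorem 1 (Area law).** *Fix $\bar P$. Uniformly over schedules of $L\ge2$ modules with at most $\bar P$ pieces each, and over $\Gamma\in[0,\infty]$,*
$$\mathrm{Cap}(\sigma,\Gamma)=\mathcal A(\sigma,\Gamma)+O(L^{3/2}\log L).\tag{2}$$

For the lower bound, nearly every parameter controls one orbit, and the itinerary of that orbit records labels. A query follows the orbit at a tiny displacement. The displacement grows under folding until it removes the query at a prescribed depth. The parameter changes are small enough that each module still folds all the other orbits correctly.

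**Corollary 1 (Sharp VC dimensions).** *The following hold up to $O(L^{3/2}\log L)$.*

- *(i) Compositions of $L$ two-piece maps have VC dimension $L^2$. With gain $\gamma L$, where $0\le\gamma\le1$, their capacity is $(2\gamma-\gamma^2)L^2$.*
- *(ii) Compositions of $L$ free-knot $P$-piece maps have VC dimension $(P-1)L^2\log P$.*
- *(iii) Width-one, depth-$L$, order-1 Kolmogorov–Arnold networks (KANs) on a uniform grid of $P\ge3$ intervals, with end pieces extended linearly, have VC dimension $\tfrac12(P+1)L^2\log P$.*

## 3 Architectural Cost of Arbitrary Decisions

A *catalog* is a finite set of types $\tau$. Each has a format, a slope cap $A_\tau\in[1,\infty)$, and a price $c_\tau>0$. Write $\alpha_\tau=\log A_\tau$. We assume that some type is nonaffine and that some type has $A_\tau>1$. Translations and sign reversal are free.

An *architecture* is a sequence of types, and its cost is the sum of their prices. Its nonaffine formats form a schedule $\sigma$, and all its caps together give the budget $\Gamma=\sum\alpha_\tau$. It therefore has a diagram.

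Let the input be uniform on $x_i=i/N$, $0\le i<N$, with deterministic labels $y\in\{\pm1\}^N$. We use the readout model of Anonymous (2026), in which independent noise $Z\sim\mathrm{Unif}[-1,1]$ is added to the final score:
$$\mathcal E(f)=\frac1N\sum_i\mathbb P\big(y_i(f(x_i)+Z)<0\big).$$
Let $C^*(y,r)$ be the least cost at which $\mathcal E(f)\le r$ is attainable.

**From prices to a polygon.** Assign shadow prices $\lambda,\mu,\nu$ to parameters, branching, and gain:
$$\mathcal P=\{(\lambda,\mu,\nu)\in\mathbb R_{\ge0}^3:\ \lambda d_\tau+\mu g_\tau+\nu\alpha_\tau\le c_\tau\ \text{ for all }\tau\}.$$
The face $\lambda=0$ of this compact polytope is the price condition in Theorem 6 of Anonymous (2026). Let $S_\nu$ be the slice of $\mathcal P$ at height $\nu$. Writing $|\cdot|$ for area, define
$$W_\nu=S_\nu+\big(\{0\}\times[0,\nu]\big),\qquad \Omega=\max_\nu|W_\nu|.\tag{3}$$
Let $W$ be a maximizing polygon, and let $h_2$ denote binary entropy.

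**Theorem 2 (Cost in an arbitrary catalog).** *Fix a catalog and $0\le r<1/2$, and put $H=(1-h_2(r))N$. As $N\to\infty$,*
$$\max_yC^*(y,r)=(2+o(1))\sqrt{\Omega H}.\tag{4}$$
*The same asymptotic holds for $C^*(y,r)$ uniformly over a set $\mathcal Y_N$ containing a fraction $1-o(1)$ of all labelings.*

**Theorem 3 (Limit shape).** *Take $y^{(N)}\in\mathcal Y_N$, and any architectures of cost $(2+o(1))\sqrt{\Omega H}$ that attain risk at most $r$ on these labelings. Their diagrams, scaled by $\sqrt{\Omega/H}$, converge to $W$ in area of symmetric difference.*

An optimal architecture can be read along the outer boundary of $W$, from the $\lambda$-axis to the $\mu$-axis. A vertical edge corresponds to initial modules that store labels while using almost no gain. Each slanted edge corresponds to a run of modules that both store and fold. The runs appear in decreasing order of $d/\log P$.

**Corollary 2 (Three price lists).** *The hardest and typical labelings have the following costs, up to a factor $1+o(1)$.*

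- *(i) In the catalog of Anonymous (2026), where two-piece and affine modules have cap $2$ and prices $a$ and $b$, the cost is $a\sqrt H$.*
- *(ii) If the two-piece cap is lowered to $1$, the cost is $\sqrt{a(a+2b)H}$.*
- *(iii) With two-piece modules of cap $2$ and price $1$, and free-knot sixteen-piece modules of cap $16$ and price $8$, the cost is $\sqrt{116H/165}\approx0.84\sqrt H$. The two types alone give $\sqrt H$ and $\sqrt{16H/15}$.*

In case (i), the price of amplification disappears from the leading term. In case (iii), the type that is worse alone is part of the optimum, and it goes first. Thus the fold-and-refine order used by Anonymous (2026) for periodic targets is reversed for typical labels.

## 4 Conclusion

To leading order, the capacity of a scalar classifier is the area of its diagram. Prices assign a weighted perimeter to that diagram, and the cheapest architecture encloses the required area with the least perimeter. This determines the cost of storing arbitrary labels and the arrangement that attains it.

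## References

Anonymous. No free topology: Margin, slope, and architectural cost in deep classifiers. Submitted to ICLR 2027, 2026.

M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 20, 2019.

P. L. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10, 1998.

Y. Cai. Achieve the minimum width of neural networks for universal approximation. *ICLR*, 2023.

R. DeVore, B. Hanin, and G. Petrova. Neural network approximation. *Acta Numerica*, 30, 2021.

P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

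S. Hayes, C. Grebogi, and E. Ott. Communicating with chaos. *Physical Review Letters*, 70, 1993.

O. B. Lupanov. On a method of circuit synthesis. *Izvestiya VUZ, Radiofizika*, 1, 1958.

R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, second edition. Cambridge University Press, 2014.

G. Vardi, G. Yehudai, and O. Shamir. On the optimal memorization power of ReLU neural networks. *ICLR*, 2022.

X. Yang and Y. Yang. Memorization capacity of deep ReLU neural networks characterized by width and depth. arXiv:2603.09589, 2026.

## GUIDE TO THE APPENDIX

| Section | Contents |
|---|---|
| A | Counting bound, scalar memory, and the area law (Section 2) |
| B | Isoperimetry, cost, and limit shape (Section 3) |
| C–D | Prior work and limitations |

Implied constants in Section A depend only on $\bar P$. In Section B they may depend on the catalog, on $r$, and on a fixed tolerance $\delta$.

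## A PROOFS FOR ORDER, GAIN, AND CAPACITY

### A.1 Counting sign patterns

We use Warren's bound in the following form (Anthony and Bartlett, 1999, Theorem 8.3). For $s$ polynomials of degree at most $k$ in $p\le s$ variables, there are at most $2(2\mathrm esk/p)^p$ patterns of strict positivity. Repeating each polynomial $p$ times gives the bound $2(2\mathrm esk)^p$ for all $s,p\ge1$.

**Lemma 1 (Unrestricted gain).** *On any $N$ real points, chains on $\sigma$ produce at most $2^{\mathcal A(\sigma,\infty)+O(L^{3/2}\log(2NL))}$ positivity patterns.*

*Proof.* Given a chain, subtract a small constant so that it vanishes at none of the points. Then perturb its coefficients so that no module has a flat piece. Neither step changes the pattern. Pushing affine maps toward the output, we can put every module in the form
$$z\mapsto z+\sum_i\gamma_i(z-t_i)_+,$$
which has $d$ parameters. Up to complementation, the pattern comes from comparing the last output with one further parameter.

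Split the schedule into $O(\sqrt L)$ consecutive segments of at most $\lceil\sqrt L\rceil$ modules. Consider a segment ending at module $j$, and let $Q$ be the product of its piece counts. Fix the pieces visited by all $N$ points before this segment.

Now choose a point, a module $l$ of the segment, a possible sequence of pieces within the segment before $l$, and a knot of $l$. The input to $l$ minus that knot is a polynomial of degree at most $L+1$ in the first $D_j$ parameters. By telescoping, there are $N(Q-1)$ such polynomials. Their positivity pattern determines all pieces visited within the segment.

The segment therefore adds at most $D_j(\log Q+O(\log 2NL))$ to the logarithm of the number of itineraries. For each $l$ in the segment, $D_j\le D_{l-1}+O(\sqrt L)$. Summing over segments gives
$$\sum_lD_{l-1}g_l+O(L^{3/2}\log 2NL),$$
and $\sum_lD_{l-1}g_l=\mathcal A(\sigma,\infty)$. By one more use of Warren's bound, the final comparison adds $O(L\log 2NL)$. □

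**Lemma 2 (Bounded gain).** *Fix $N$ points in $[0,1]$ and $0<\delta\le1$. There is a set $\mathcal H\subset\{\pm1\}^N$ with*
$$\log|\mathcal H|\le\mathcal A(\sigma,\Gamma)+O\big(L^{3/2}\log(2NL/\delta)\big)$$
*such that each $f\in\mathcal F(\sigma,\Gamma)$ agrees in sign with some member of $\mathcal H$ at all the points where $|f|\ge\delta$.*

*Proof.* Constant chains contribute two patterns. Any other chain can be written as $s\,q_L\circ\dots\circ q_1+\beta$, with $0<s\le2^\Gamma$, $\mathrm{Lip}(q_l)=1$, and $q_l(0)=0$. All intermediate values then lie in $[-1,1]$.

On this interval, a module is determined by its slopes and its knots clipped to $[-1,1]$. One slope is $\pm1$. For uniform knots, it suffices to record which knots are clipped to each end, together with the first and last unclipped knots. In either format, the restriction is thus described by $O(1)$ discrete choices and at most $d$ numbers in $[-1,1]$. Its dependence on those numbers is $O(1)$-Lipschitz in the supremum norm. These restrictions therefore have an $\varepsilon$-net of size $O(\varepsilon^{-d})$, which we choose among normalized modules.

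Let $j<L$ be the last index with $B_j>\Gamma$. If there is none, apply Lemma 1. Otherwise replace the first $j$ modules by net elements, with $\varepsilon=\delta2^{-\Gamma}/(2L)$. This changes the score by at most $\delta/2$. The logarithm of the number of choices is at most $D_j\Gamma+O(L\log(2L/\delta))$. For each choice, apply Lemma 1 to the remaining modules. The two main terms add up to Eq. (1). □

### A.2 Routing with one register

**Lemma 3 (Routing).** *Let $U\ge2$. Let $I_1<\dots<I_n$ be compact intervals in $[-U,U]$, separated by at least $1/U$. Let $\varphi_i$ be affine maps with $|\varphi_i'|\le U$ and $\varphi_i(I_i)\subset[-U,U]$. Then some chain of $O(n)$ two-piece modules, with gain $O(n\log U)$, equals $\varphi_i$ on $I_i$ for every $i$.*

The images may overlap, and the slopes may be arbitrarily small or zero.

*Proof.* Let $\psi_{c,\rho}$ be the identity on $[c,\infty)$, and equal to $c+\rho(z-c)$ below $c$. Its Lipschitz constant is $\max(1,|\rho|)$. Put $u=\max I_1$ and $v=u+1/U$.

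For $t\ge0$ and $\rho=1+tU$, the map $\psi_{u-t,1/\rho}\circ\psi_{v,\rho}$ subtracts $t$ on $(-\infty,u]$ and fixes $[v,\infty)$. Following it by $\psi_{c,-1}$, with $c\in[u-t,u]$, gives $z\mapsto2c+t-z$ on $(-\infty,u]$. Three modules therefore realize any reflection $z\mapsto\kappa-z$ on that half-line while fixing $[v,\infty)$. Their Lipschitz product is $1+U|\kappa-2u|$.

To realize $\varphi_1+3U$ on $I_1$, first apply $\psi_{u,|\varphi_1'|}$. If $\varphi_1'>0$, reflect the resulting interval onto itself. Then reflect it onto its destination. Both reflections have $|\kappa|=O(U)$. This uses at most seven modules and gain $O(\log U)$.

The image lies in $[2U,4U]$, and the other intervals have not moved. Repeat for $I_2,\dots,I_n$, which leaves earlier images fixed. Finally subtract $3U$. □

### A.3 Blocks that store while they fold

A *block* is a list of $k\ge7$ nonaffine formats, each marked *fast* or *slow*. The first six and the last must be fast. Define, backward from $Q^{(k+1)}=1$,
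$$Q^{(l)}=Q^{(l+1)}+(P_l-1)h_l,\qquad h_l=\begin{cases}Q^{(l+1)}&l\text{ fast},\\2&l\text{ slow}.\end{cases}$$
The *size* of the block is $Q=Q^{(1)}$. A *fast block* has only fast modules, so $Q=\prod_lP_l$. In a *slow block*, all but the seven required modules are slow, so $Q=O(k)$.

**Lemma 4 (Programmable block).** *There is a constant $C_0\ge2$ with the following property. Every block has a set $I$ of $\sum_{l=7}^{k-1}d_l$ integers in $[1,Q/64]$, called sites. Suppose $|\upsilon_n|\le\varepsilon$ for $n\in I$, and $e:=C_0^k\varepsilon\le1/100$. Then some chain $G$ on the block, with gain at most $\log Q+k\log(1+e)$, satisfies:*

- *(a) $G(z)=Qz$ for $z\le1/(4Q)$;*
- *(b) for each integer $0\le n<Q$, the map $u\mapsto G((n+u)/Q)$ is affine on $|u|\le1/4$ and lies within $e$ of $(-1)^nu$ there;*
- *(c) $G(n/Q)=\upsilon_n$ for $n\in I$.*

*Proof.* Let $\Lambda(z)=\mathrm{dist}(z,2\mathbb Z)$. We induct on suffixes of the block. For a suffix of length $j$ and size $Q$, put $e=C_0^j\varepsilon$. We construct a chain $F$ of $(1+e)$-Lipschitz modules such that:

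1. $F(z)=z$ for $z\le1-e$;
2. on each $[n+e,n+1-e]$ with $0\le n<Q$, the map $F$ is affine and $|F-\Lambda|\le e$;
3. $F(n+\frac12)=\frac12+\upsilon_n$ at every site created so far.

For the last module, take $\Lambda$ on $[0,P_k]$, extended linearly. It creates no sites.

Suppose $F'$ has been built, with size $Q'\ge2$ and error $e'\ge\varepsilon$. The preceding module has $P$ pieces and step $h$, where $2\le h\le Q'$. Let $q^0$ be the identity up to $Q'$, followed by alternating slopes $-1,+1,\dots$, with knots $t_i^0=Q'+(i-1)h$. Call $[t_i^0,t_i^0+h]$ branch $i$, for $1\le i<P$. Each piece of $q^0$ is $\pm z$ plus an even integer. Hence $\Lambda\circ q^0=\Lambda$, and $q^0$ maps unit cells of $[0,Q]$ onto unit cells of $[0,Q']$.

*Sites.* In the free-knot format, the new sites index the first and last unit cells of every branch. In the uniform-knot format, take both of these cells on branches $1$ and $2$, and only the last cell on each later branch. In either case there are $d$ new sites.

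For a new site $n$, the point $q^0(n+\frac12)$ is a cell midpoint. By property 2 and the intermediate value theorem, some $v_n$ within $2e'$ of it has $F'(v_n)=\frac12+\upsilon_n$.

*Free knots.* Keep the first piece $\ell_0(z)=z$. Let $\ell_i$ be the line through the two points $(n+\frac12,v_n)$ of branch $i$. Their abscissae are at least $h/2$ apart. Thus $\ell_i$ differs from its nominal line by $O(e'/h)$ in slope, and by $O(e')$ in value within distance one of the branch. Consecutive nominal slopes differ by $2$, so $\ell_{i-1}$ and $\ell_i$ meet at a point $t_i=t_i^0+O(e')$.

*Uniform knots.* Define $\ell_1,\ell_2,t_1,t_2$ in the same way. For $i\ge3$, set $t_i=t_1+(i-1)(t_2-t_1)=t_i^0+O(e')$. Let $\ell_i$ pass through $(t_i,\ell_{i-1}(t_i))$ and through its one prescribed point. These points are at least $h/2$ apart horizontally, and both are within $O(e')$ of the nominal line. The same estimates follow by induction on $i<\bar P$.

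In either case we obtain a module $q$ of the required format. Its knots, slopes, and lines have errors at most $C_1e'$, where $C_1=C_1(\bar P)$, provided $e'$ is small enough. Choose $C_0\ge C_1+1$ so large that $e'\le1/(100C_0)$ ensures this smallness.

Put $e=C_0e'$ and $F=F'\circ q$. Each interval $[n+e,n+1-e]$ lies in one piece of $q$, and is mapped into some $[n'+e',n'+1-e']$ with $0\le n'<Q'$. There $F$ is affine and $|F-\Lambda|\le e'+C_1e'\le e$. Since $q$ is the identity up to $Q'-e$, property 1 and the old site values persist. The new site values hold by construction.

Sites created by module $l$ lie in $[Q^{(l+1)},Q^{(l)})$, and $Q^{(7)}\le Q/64$. Prescribe zero at the sites of the first six modules, and omit them from $I$. Finally put $G(z)=F(Qz+\frac12)-\frac12$. □

### A.4 A scalar memory

Let $R\ge2^{10}$ and $\omega=\lceil\log C_0\rceil+3$. Consider blocks $1,\dots,T$, with $T\le R$ and at most $\log R$ modules in each. Write $Q_b$ and $I_b$ for their sizes and site sets. Put $\Pi_b=Q_1\cdots Q_b$ and $\Pi_0=1$. Assume $Q_b\ge R$ for all $b>T_0$.

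A *track* is a pair $(b,n)$ with $n\in I_b$. Its *slots* are the triples $(b,n,s)$ with $\max(b,T_0)+\omega\le s\le T$. Given an integer $M\ge1$, a slot, and a *message* $\kappa\in\{0,\dots,M-1\}$, define the query point
$$x(b,n,s,\kappa)=\frac n{\Pi_b}+\frac{\xi_\kappa}{\Pi_s},\qquad \xi_\kappa=\frac18+\frac\kappa{16M}.\tag{5}$$

**Lemma 5 (Memory).** *Assign any word $w\in[0,1]$ to each slot. There is a chain $\Phi$, consisting of the blocks with $O(1)$ two-piece modules after each, such that*
$$\Phi(x(b,n,s,\kappa))=\kappa+\tilde w/4,\qquad|\tilde w-w_{b,n,s}|\le128M/R$$
*for every query. Its gain is at most $\log\Pi_T+O(T+\log M)$. The queries lie in $[0,1]$ and do not depend on the words.*

*Proof.* Put $\eta=1/(64M)$. We use Lemma 4 with $\varepsilon=R^{-\omega}$, so $e\le R^{-3}$ in every block.

*Choosing itineraries.* Fix a track $(b,n)$ and put $n_{b-1}=n$. For $s=b,\dots,T$ in turn, define $\chi_s=(-1)^{n_{b-1}+\dots+n_{s-1}}$ and
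$$a_s=\begin{cases}\eta\,w_{b,n,s}&\text{at a slot with }\chi_s=1,\\ \eta\,(1-w_{b,n,s})&\text{at a slot with }\chi_s=-1,\\0&\text{otherwise.}\end{cases}$$
For $s<T$, let $n_s$ be a nearest integer to $Q_{s+1}a_s$. Then $0\le n_s<Q_{s+1}$.

*Choosing the blocks.* We construct $G_T,\dots,G_1$ in that order. Suppose the blocks after $b$ are fixed. For each track $(b,n)$, set $z_T=a_T$ and work backward. Given $|z_{s+1}|\le1/50$, property (b) supplies
$$z_s=\frac{n_s+u_s}{Q_{s+1}},\qquad |u_s|\le\frac1{32},\qquad G_{s+1}(z_s)=z_{s+1}.$$
At a slot we have $Q_{s+1}\ge R$, so $|z_s-a_s|\le1/R$ and $|z_s|\le1/50$. Elsewhere $n_s=0$, and (a) gives $z_s=z_{s+1}/Q_{s+1}$.

The blocks after $b$, up to and including the first slot, contain $\omega$ blocks of size at least $R$. Hence $|z_b|\le R^{-\omega}$. If the track has no slots, then $z_b=0$. Lemma 4 therefore provides $G_b$ with $G_b(n/Q_b)=z_b$ for all tracks of block $b$ at once.

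*Gates.* After block $j$, apply $\psi_{-1,1/Q_j}$, and then use Lemma 3 as follows.

| Interval | Map | Purpose |
|---|---|---|
| $[-4,-2]$ | $z+1-1/Q_j$ | restore a parked value |
| $[-\frac14,-\frac1{16}]$ | $\eta-z-3$ | park |
| $[-\frac1{32},\frac1{32}]$ | $z$ | continue |
| $[\frac1{16},\frac14]$ | $z-3$ | park |

Each gate has $O(1)$ modules and gain $O(1)$. A value $p\in[-3,-2]$ entering a block becomes $Q_jp$ by (a), then $p-1+1/Q_j$, and then $p$ again. Parked values therefore reach the output unchanged.

*Following a query.* For $x$ in Eq. (5), we have $0\le x\Pi_{b-1}\le1/64+1/R\le1/32$. By (a), the blocks and gates before $b$ simply multiply $x$ by $\Pi_{b-1}$.

Put $z_{b-1}=n/Q_b$, $u_{b-1}=0$, $\chi_{b-1}=1$, and $\theta_{b-1}=1$. We claim that for $b-1\le j\le s$, the state after block $j$ is
$$z_j+\chi_j\,\theta_j\,\xi_\kappa\,\Pi_j/\Pi_s,\tag{6}$$
where $\theta_j$ is a product of $j-b+1$ factors in $[1-4R^{-3},1+4R^{-3}]$. In particular, $|\theta_j-1|\le1/R$.

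The claim holds for $j=b-1$. Suppose it holds for some $j<s$. If $j\ge b$, the state has modulus at most $1/50+1/R\le1/32$, so the gate fixes it. In block $j+1$, its local coordinate $u$ around $n_j$ has modulus at most
$$\tfrac1{32}+\tfrac3{16}(1+1/R)<\tfrac14.$$
The query and the track thus lie on the same affine piece. By (b), its slope is $(-1)^{n_j}Q_{j+1}$ times a factor within $4e$ of one. This proves the claim for $j+1$.

At $j=s$, the state is within $2/R$ of $a_s+\chi_s\xi_\kappa$. It lies in the parking interval of sign $\chi_s$. For either sign, the gate returns a value in $[-3,-2]$ within $2/R$ of $\xi_\kappa+\eta w_{b,n,s}-3$. End the chain with $z\mapsto16M(z+3-\frac18)$. This gives the stated output, and adding the gains completes the proof. □

### A.5 The area law

*Proof of Theorem 1.* If $N$ points are shattered with unit margin, Lemma 2 gives $N\le\mathcal A+O(L^{3/2}\log 2NL)$. Since $\mathcal A=O(L^2)$, it follows that $N=O(L^2)$. This proves the upper bound.

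For the lower bound, we may assume that $L$ is large. Put $m=M=\lceil\sqrt L\rceil$ and $R=2^{m+\lceil\log m\rceil+9}$.

*One slot stores $m$ labels.* Let $\Delta(z)=1-|1-2z|$. Given labels $y_0,\dots,y_{m-1}$, there is a dyadic interval of length $2^{-m}$ on whose interior $\Delta^{\circ\kappa}-\frac12$ has sign $y_\kappa$ for all $\kappa<m$. Store its midpoint $w$. Lemma 5 gives $|\tilde w-w|\le2^{-m-2}$, so
$$y_\kappa\big(\Delta^{\circ\kappa}(\tilde w)-\tfrac12\big)\ge2^{-m-2}.$$
Use Lemma 3 to send $\kappa+\tilde w/4$ to $2^{\kappa-m}\tilde w$. Applying $\Delta$ exactly $m$ times then produces $\Delta^{\circ\kappa}(\tilde w)$. Subtract $\frac12$ and multiply by $2^{m+2}$. This one decoder serves all slots. It uses $O(m)$ modules and gain $O(m\log m)$.

*Fitting the schedule.* Put $\Gamma'=\Gamma-C_2m\log L$, with $C_2$ a large constant. If $\Gamma'<0$, then $\mathcal A=O(L^{3/2}\log L)$ and there is nothing to prove.

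Otherwise, reserve the last $O(m)$ modules for the decoder. Work backward, reserving modules for a gate after each block. First form fast blocks, each as short as possible subject to size at least $R$. Stop when the modules run out, or when the next block would raise their total logarithmic size above $\Gamma'$. Cut the remaining modules into slow blocks of length $m$, and let $T_0$ be the number of these. The $O(m)$ leftover modules act as identities.

There are $T=O(m)$ blocks, and each slow block has size $O(m)$. The total gain is at most $\Gamma'+O(m\log m)$, which is at most $\Gamma$ when $C_2$ is large.

*Counting slots.* Let module $l$ lie in block $b$, and let $J$ be the number of fast blocks after $b$. Each fast block has logarithmic size $m+O(\log m)$. If $b$ is fast, or if the fast phase stopped for lack of modules, then $B_l\le Jm+O(m\log L)$. In the remaining case, $\Gamma\le Jm+O(m\log L)$.

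Each track of block $b$ has at least $J-\omega$ slots. It therefore stores at least $\min\{\Gamma,B_l\}-O(m\log L)$ labels. All but $O(m)$ modules create $d_l$ tracks each, and the exceptions contribute $O(mL)$ to Eq. (1). The number of shattered queries is at least $\mathcal A-O(Lm\log L)$. □

*Proof of Corollary 1.* For identical formats, $\mathcal A(\sigma,\infty)=dg\,L(L-1)/2$. Also, $2\sum_l\min\{\gamma L,L-l\}=(2\gamma-\gamma^2)L^2+O(L)$.

For (iii), a KAN is a uniform-knot chain. Conversely, affine changes between modules move all knots of such a chain onto the prescribed grid. One extra layer supplies the initial affine change, which affects Eq. (1) by $O(L)$. □

## B PROOFS FOR ARCHITECTURAL COST

We use standard facts about the mixed area $V$ of planar compact convex sets, defined by $|K+K'|=|K|+2V(K,K')+|K'|$ (Schneider, 2014, Sections 5.1 and 7.2).

- $V$ is symmetric, continuous, monotone, and linear under Minkowski combinations.
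- For a polygon $K$, the quantity $2V(K,K')$ is the sum, over its edges, of edge length times the support function of $K'$ at the outer unit normal.
- Minkowski's inequality states that $V(K,K')^2\ge|K||K'|$. For sets with interior, equality holds only if they are homothetic.

Associate with each type the triangle $T_\tau=\mathrm{conv}\{(0,0),(g_\tau,0),(0,d_\tau)\}$. If $K$ lies in the nonnegative quadrant and contains the origin, then
$$2V(T_\tau,K)=\max_{(\lambda,\mu)\in K}(\lambda d_\tau+\mu g_\tau),\qquad 2V(\{0\}\times[0,1],K)=\max_{(\lambda,\mu)\in K}\lambda.\tag{7}$$

### B.1 Cost bounds area

**Lemma 6 (Isoperimetric bound).** *The diagram of an architecture of cost $C$ lies in a convex set $K$ with $2V(K,W)\le C$. Consequently $\mathcal A\le C^2/(4\Omega)$.*

*Proof.* Let $K_0$ be the Minkowski sum of the triangles of its modules, and put $K=K_0\cap\{\lambda\le\Gamma\}$. The set $K_0$ contains every point $(B_l,D_l)$. It is also closed under decreasing either coordinate within the quadrant. Hence $K$ contains the diagram.

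Write $W=W_\nu$. By Eq. (7) and the definition of $\mathcal P$,
$$2V(K,W)\le2V(K_0,S_\nu)+\nu\Gamma\le\sum_{\text{modules}}(c_\tau-\nu\alpha_\tau)+\nu\Gamma=C.$$
Minkowski's inequality gives the area bound. □

### B.2 A matching allocation

For $u_\tau,v_\tau\ge0$, interpreted as amounts of fast and slow modules, put
$$K(u,v)=\sum_\tau u_\tau T_\tau+\sum_\tau v_\tau\big(\{0\}\times[0,d_\tau]\big).$$

**Lemma 7 (Optimal mixture).** *There are $u,v$ with $|K(u,v)|\ge1/(4\Omega)$ and*
$$\sum_\tau(u_\tau+v_\tau)c_\tau\le1,\qquad\sum_\tau u_\tau g_\tau\le\sum_\tau(u_\tau+v_\tau)\alpha_\tau.\tag{8}$$

*Proof.* The area is a homogeneous quadratic polynomial in $(u,v)$. Maximize it under Eq. (8), and call the resulting set $K$. Our assumptions on the catalog give $|K|>0$.

The constraints are linear, so they have Karush–Kuhn–Tucker multipliers $\rho,\nu'\ge0$. Computing partial derivatives by Eq. (7) gives
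$$\max_K(\lambda d_\tau+\mu g_\tau)\le\rho c_\tau+\nu'(g_\tau-\alpha_\tau),\qquad \max_K\lambda d_\tau\le\rho c_\tau-\nu'\alpha_\tau.$$
Equality holds in the first when $u_\tau>0$, and in the second when $v_\tau>0$. Multiply by $u_\tau$ and $v_\tau$ respectively, and sum. Euler's identity and complementary slackness give $\rho=2|K|$.

Put $\nu=\nu'/\rho$. The two inequalities show that every $(\lambda,\mu)\in K/\rho$ satisfies
$$\lambda d_\tau+(\mu-\nu)_+g_\tau+\nu\alpha_\tau\le c_\tau\qquad\text{for all }\tau.$$
Thus $K/\rho\subset W_\nu$, and $\Omega\ge|K|/\rho^2=1/(4|K|)$. □

### B.3 Realizing every labeling of the grid

*Proof of the upper bound in Theorem 2.* Fix $\delta>0$ and put $t=2(1+\delta)\sqrt{\Omega H}$. We construct a classifier of cost $t+o(t)$.

*Compression.* Choose $r'<r$ close to $r$, or $r'=0$ if $r=0$. A Hamming ball of radius $r'n_0$ in $\{\pm1\}^{n_0}$ has volume $V_0=2^{(h_2(r')-o(1))n_0}$. Balls around $\lceil n_02^{n_0}/V_0\rceil$ random centers leave fewer than one word uncovered in expectation. We can therefore fix $n_0$ and a code $\mathcal C$ of covering radius at most $r'n_0$ such that $\beta=2|\mathcal C|$ satisfies
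$$\log\beta\le(1+\delta)(1-h_2(r))\,n_0.$$

*Blocks.* Take $u,v$ from Lemma 7, and buy $\lceil t(u_\tau+v_\tau)\rceil$ modules of each type. Put $m=\lceil t^{2/3}\rceil$, $M=m^3$, and $R=2^{m+\lceil\log M\rceil+9}$.

For each nonaffine type, form $\lfloor tv_\tau/m\rfloor$ slow blocks of length $m$. Also form $\lfloor tu_\tau/k_\tau\rfloor$ fast blocks of length $k_\tau=\lceil(\log R)/g_\tau\rceil$. Place the slow blocks first, and then the fast blocks in decreasing order of $d_\tau/g_\tau$. Unused modules only contribute their caps to the pooled gain.

There are $T=O(t^{1/3})$ blocks. They are of $O(1)$ *kinds*, and blocks of the same kind have the same size and sites. We have $\log\Pi_T\le t\sum_\tau u_\tau g_\tau+o(t)$. By Eq. (8), the purchased caps cover this gain up to $o(t)$.

Each block has as many sites as its total $d$, up to $O(1)$. Each track has as many slots as there are later fast blocks, up to $O(1)$. Each fast block has logarithmic size $(1+o(1))m$. The outer boundary of $K(u,v)$ consists of a vertical edge followed by the vectors $u_\tau(-g_\tau,d_\tau)$ in the chosen order. The slot count is therefore a Riemann sum for its area:
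$$m\cdot\#\{\text{slots}\}=(1+o(1))\,t^2|K(u,v)|\ge(1-o(1))(1+\delta)^2H.$$

Let each slot hold $J=\lfloor m/\log\beta\rfloor$ codewords, and so serve $m_1=Jn_0$ inputs. The slots then serve at least $(1-o(1))(1+\delta)N\ge N$ inputs.

*Encoder.* To each pair $(b,s)$ that has slots, allocate $|I_b|m_1$ consecutive indices $i$, starting from zero. Pad the labeling arbitrarily beyond $N$. Write the position of $i$ within its group as
$$\kappa=om_1+j,\qquad0\le o<|I_b|,\quad0\le j<m_1.$$
For large $t$ we have $|I_b|m_1\le M$. Number the sites of $I_b$ from zero, and let $n$ be site $o$. Number the kinds from zero, and let $k$ be the kind of block $b$. Put
$$p=n/Q_b\le1/64,\qquad\zeta=\xi_\kappa\Pi_{b-1}/\Pi_s\le1/R.$$
Four applications of Lemma 3 perform
$$\frac iN\ \mapsto\ kM+\kappa+\frac{b+\zeta}{4T}\ \mapsto\ j+\frac{b+\zeta+p}{4T}\ \mapsto\ b+\zeta+p\ \mapsto\ \frac{\zeta+p}{\Pi_{b-1}}.$$
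The last value is $x(b,n,s,\kappa)$. The four steps are valid for these reasons:

1. The first map is affine on each of at most $T^2$ groups, because $\kappa$ and $\zeta$ are affine in $i$ there.
2. The second is a translation on each interval $kM+om_1+[0,m_1-\frac12]$, because $p$ depends only on $(k,o)$.
3. The third is affine on each interval $[j,j+\frac12]$.
4. The fourth is affine on each interval $[b,b+\frac12]$.

Each step has $O(t^{2/3})$ intervals and admits $U=t^{O(1)}$.

*Words and decoder.* Split the labels of a slot into $J$ strings of length $n_0$. Let $\gamma_1,\dots,\gamma_J\in\{0,\dots,|\mathcal C|-1\}$ index nearest codewords. Store
$$w=\sum_{a=1}^J2\gamma_a\beta^{-a}+\tfrac12\beta^{-J}.$$
Lemma 5 returns $\kappa+\tilde w/4$ with $|\tilde w-w|\le\beta^{-J}/4$. The first $J$ base-$\beta$ digits of $\tilde w$ are therefore $2\gamma_1,\dots,2\gamma_J$.

Write $j=(a-1)n_0+e$, with $1\le a\le J$ and $0\le e<n_0$. Two routings on $O(m)$ intervals perform
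$$\kappa+\tilde w/4\ \mapsto\ j+\tilde w/4\ \mapsto\ 2e+\beta^{a-J}\tilde w.$$
The first $J$ fractional digits are now even, and digit $J$ is $2\gamma_a$.

The intervals $2e+[2\gamma/\beta,(2\gamma+1)/\beta]$ form a fixed finite separated family. On them, the map $2e+z\mapsto2e+\beta z-2\gamma$ deletes the leading digit, using $O(1)$ modules and gain $O(1)$. Apply it $J-1$ times. A last routing sends the interval indexed by $(e,\gamma)$ to entry $e$ of codeword $\gamma$.

*Risk and cost.* All scores are $\pm1$, so the risk equals the fraction of wrong signs. For large $N$, this is at most $r'(N+n_0)/N\le r$. The encoder, gates, and decoder use $O(t^{2/3})$ two-piece modules. The gain not yet purchased is $o(t)$. Buying these resources costs $o(t)$, and pooling enforces the individual caps. The total cost is at most $t+o(t)$, uniformly in $y$. Finally let $\delta\to0$. □

### B.4 Typical labelings and the limit shape

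*Proof of the lower bound in Theorem 2.* Fix $0<\delta<\frac12-r$. Suppose $f$ has risk at most $r$ on $y$. Since $Z$ has density $\frac12$,
$$\frac1N\sum_i\mathbb P\big(y_i(f(x_i)+Z)<\delta\big)\le r+\delta.$$
Some translate $f+z$ therefore has margin at least $\delta$ at all but $(r+\delta)N$ points. Hence $y$ lies within that Hamming distance of the set $\mathcal H$ from Lemma 2. For this count, a purely affine architecture is treated as one two-piece module.

Architectures of cost at most $3\sqrt{\Omega H}$ have $O(\sqrt N)$ modules, and there are $2^{O(\sqrt N)}$ of them. For each, the error term in Lemma 2 is $o(N)$. Each Hamming ball has at most $2^{h_2(r+\delta)N}$ elements. Those of these architectures that satisfy
$$\mathcal A\le(1-h_2(r+\delta)-\delta)N$$
thus serve at most $2^{(1-\delta)N+o(N)}$ labelings in total.

Let $\delta$ tend to zero sufficiently slowly, and let $\mathcal Y_N$ consist of the remaining labelings. For $y\in\mathcal Y_N$, every feasible architecture of cost at most $3\sqrt{\Omega H}$ has
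$$\mathcal A\ge(1-o(1))H.\tag{9}$$
By Lemma 6, its cost is at least $(2-o(1))\sqrt{\Omega H}$. □

*Proof of Theorem 3.* Scale the convex sets from Lemma 6 by $\sqrt{\Omega/H}$. They are uniformly bounded, because the architectures have $O(\sqrt N)$ modules. By Eq. (9) and Lemma 6, any Hausdorff limit $K$ of a subsequence has $|K|\ge\Omega$ and $V(K,W)\le\Omega$. Therefore
$$\Omega^2\ge V(K,W)^2\ge|K|\,\Omega\ge\Omega^2.$$
By the equality case, $K$ is a translate of $W$. Both sets lie in the nonnegative quadrant and contain the origin, so $K=W$. Blaschke's selection theorem now gives convergence of the whole sequence. The scaled diagrams lie in these convex sets and, by Eq. (9), fill all but $o(1)$ of their area. □

*Proof of Corollary 2.* In (i), $S_\nu$ is the triangle $2\lambda+\mu\le a-\nu$, for $\nu\le\min(a,b)$. Thus $|W_\nu|=(a^2-\nu^2)/4$, which is largest at $\nu=0$.

In (ii), $S_\nu$ is the triangle $2\lambda+\mu\le a$, for $\nu\le b$. Thus $|W_\nu|=a^2/4+a\nu/2$, which is largest at $\nu=b$.

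In (iii), both types have $\alpha_\tau=g_\tau$, so $W_\nu\subset W_0$. The polygon $W_0$ has vertices $(0,0)$, $(\frac4{15},0)$, $(\frac2{11},\frac7{11})$, and $(0,1)$, and area $29/165$. The single-type triangles have areas $1/4$ and $4/15$. □

## C Relation to Prior Work

**Scalar catalogs.** The priced catalog, the slope caps, and the noisy readout come from Anonymous (2026). The polytope $\mathcal P$ adds a parameter coordinate to that paper's price condition. Cai (2023) proves $L^p$ universality of width-one networks that combine leaky ReLU with absolute value. Theorem 1 measures how much scalar chains can store at a given depth.

**Upper bounds on capacity.** Goldberg and Jerrum (1995) count sign patterns for a whole computation at once. Bartlett et al. (1998, 2019) count layer by layer, and the effective depth of the 2019 paper already weights early parameters more heavily. For two-piece chains these methods give $O(L^2)$ and $O(L^2\log L)$ respectively. Lemma 1 applies their argument to segments of length $\sqrt L$, which yields the constant that our construction attains.

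**Bit extraction.** Storing labels in the digits of weights is the method of Bartlett et al. (1998). DeVore et al. (2021) obtain VC dimension of order $L^2$ for univariate ReLU networks of width eleven. Vardi et al. (2022) memorize separated data with $\tilde O(\sqrt N)$ parameters, and Yang and Yang (2026) extend this to width–depth tradeoffs. These results use several registers and leave constant or logarithmic factors open. Every two-piece module is a width-two ReLU layer. Corollary 2(i) therefore also shows that width two and depth $(1+o(1))\sqrt N$ suffice for every labeling of the grid.

**Other ingredients.** Writing a message into the itinerary of a chaotic orbit by small perturbations appears in Hayes et al. (1993). Lemma 5 does this for nearly as many orbits as there are parameters, and gives random access to them. The use of mixed areas in Lemma 6 follows the classical proof of Wulff's theorem. The covering code is the standard one from rate–distortion theory. Theorem 2 is analogous to Lupanov's (1958) asymptotic cost of Boolean circuits over a priced basis. There a single best gate type determines the constant, whereas here a mixture can be strictly cheaper than every single type.

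## D Discussion and Limitations

The cost theorem concerns a finite grid of inputs. The construction keeps addresses in low-order digits of the scalar state, so it does not apply to an input density spread over $[0,1]$. We make no claim about the cost in that setting.

The catalog, the piece bound, and the risk are fixed as the depth grows. The parameters require precision exponential in the depth, and nothing here shows that training finds them. We do not know whether the error term in Eq. (2) is sharp. For ReLU networks of fixed width at least two, our results give a lower bound on the leading capacity constant but do not determine it.
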